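\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Fixed-Size Symplectic Generative Networks: Universal Approximation and the Optimal Trade-off Between Weights and Leapfrog Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Symplectic Generative Network (SGN) iterates the leapfrog map of one neural Hamiltonian. We show that this Hamiltonian need not grow with the accuracy. Our results are: (i) a network whose size depends only on the dimension approximates every volume-preserving diffeomorphism of $\R^{2d}$ isotopic to the identity, uniformly on compact sets and with Jacobian determinant exactly one; (ii) for $C^s$ targets, $s>1$, weights and steps are interchangeable, in that $W$ weights and $O(\epsilon^{-\eta}(1+\epsilon^{-2d/s}/W))$ steps give error $\epsilon$, for any $\eta>0$; and (iii) the exponent is optimal, because bounded-depth Hamiltonians with $W$ weights and $N$ steps have worst-case error at least $c(WN\log W)^{-s/(2d)}$. The approximating map is symplectic whenever the target is. This corrects and strengthens the universal approximation theorem of Aich and Aich.
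\end{abstract}

\section{Introduction}

A generative model built on an integrator has two resources: the weights of its network and the number of integration steps. In a layered normalizing flow, every new layer brings new weights. In the SGNs of Aich and Aich \cite{AA}, every step reuses the same Hamiltonian.

The main approximation theorem of \cite{AA}, Theorem~6.1, asserts that symplectic leapfrog maps approximate every volume-preserving $C^1$ diffeomorphism isotopic to the identity. For $C^2$ targets, Theorem~6.2 there states the error bound $C_1(nL)^{-1/(2d)}+C_2\Delta t^2$, where $n$ is the width and $L$ the depth. In this bound, additional steps only reduce the discretization error, and the network size sets a floor. Is that floor real, or can steps do the work of weights?

In this paper we show that they can. For a $C^s$ target, and for $N$ at least a fixed positive power of $W$, the best worst-case error with $W$ weights and $N$ steps is
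\[
(WN)^{-s/(2d)},
\]
up to an arbitrarily small loss in the exponent. Our contributions are the following.

\begin{enumerate}
\item \textbf{A Corrected Statement (Sec.~\ref{sec:model}):} For $d\ge2$, symplectic maps cannot approximate all volume-preserving maps. We add one coupling term to the Hamiltonian. The explicit scheme of \cite{AA} then stays exactly invertible and volume preserving, and the obstruction disappears. Symplectic targets do not need this term.

\item \textbf{Fixed-Size Universality (Corollary~\ref{cor:fixed}):} The size of the Hamiltonian can be chosen independently of the target and of the accuracy. The activation is a rectified power, such as the squared ReLU.

\item \textbf{The Optimal Trade-off (Theorems~\ref{thm:main} and~\ref{thm:lower}):} We prove the rate above and the matching lower bound. For $C^2$ targets, the bound stated in \cite{AA} calls for about $\epsilon^{-2d}$ neurons and $\epsilon^{-1/2}$ steps. With that many steps we need $O(\epsilon^{-d+1/2-\eta})$ weights. With $O(\epsilon^{-d-\eta})$ steps we need only $O(1)$.
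\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:iteration} shows how to turn long compositions of different shears into iterates of one small map. Section~\ref{sec:multiscale} approximates the target by compositions of the required kind. Section~\ref{sec:universal} proves the main theorems, and Section~\ref{sec:conclusion} records their limitations.

\section{Related Work}\label{sec:related}

\subsection{Fixed-Size SGNs vs.\ Compositions of Shears}

\textbf{H\'enon-Like Maps:} The closest result is due to Turaev \cite{Turaev}. Every smooth symplectic diffeomorphism is approximated on compact sets by an iterate of a single H\'enon-like map with a polynomial potential. No bound is given on the degree of the potential or on the number of iterations. Berger and Turaev \cite{BT} prove density of compositions of shears by using commutators.

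\textbf{Layered Networks:} H\'enonNets \cite{BTM}, SympNets \cite{Jin} and their descendants \cite{Tapley,Feng} are universal for symplectic maps, and \cite{ZJT} treats measure-preserving networks. In these theorems the number of parameters is allowed to grow as the error decreases.

\textbf{Our Advantage:} We iterate one map from a family with boundedly many parameters. We also determine the exponent of the number of iterations for every parameter budget.

\subsection{Fixed-Size SGNs vs.\ Reuse of Finitely Many Maps}

\textbf{Repeated Blocks:} Zhang, Lu and Zhao \cite{ZLZ} approximate Lipschitz functions on $[0,1]^k$ within $O(N^{-1/k})$ by $N$ iterations of a fixed-size ReLU network placed between two affine maps. Their block uses auxiliary coordinates and need not be invertible. Cai \cite{Cai} shows that compositions drawn from a finite set of flow maps are universal. There the order of composition is supplied from outside.

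\textbf{Our Advantage:} Our map preserves volume, has no auxiliary coordinates, and receives no outside instructions. It can therefore neither erase information nor keep its instructions in a separate register.

\subsection{Techniques We Build On}

Storing many bits in one weight is the bit-extraction method of \cite{BMM,Yarotsky}. Computing with baker's maps is due to Moore \cite{Moore}, and the pattern ``compute, copy, uncompute'' to Bennett \cite{Bennett}. Letting an orbit visit disjoint parts of one potential is Turaev's device \cite{Turaev}. Section~\ref{sec:multiscale} is a Nash--Moser iteration (see \cite{Hormander}) with balanced commutators, as in the Solovay--Kitaev algorithm \cite{DN}. The lower bound refines the sign-pattern counting of Goldberg and Jerrum \cite{GJ}.

\section{SGNs with a Single Neural Hamiltonian}\label{sec:model}

\subsection{Phase Space and Time Discretization}

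We write $z=(q,p)\in\R^{2d}$ and $J(q,p)=(p,-q)$. The norm $|\cdot|$ is the maximum norm, $Q_R=[-R,R]^{2d}$, and $\|\cdot\|_j$ is the $C^j$ norm. For non-integer $s$, $C^s$ is the H\"older class. The unit vectors of the $q_1$-axis and the $p_1$-axis are $e_q$ and $e_p$.

One step of the scheme of \cite{AA} sends $(q,p)$ to $(q',p'')$, where
\begin{equation}\label{eq:lf}
p'=p-\tfrac{\Delta t}{2}\nabla_qH(q,p),\qquad
q'=q+\Delta t\,\nabla_pH(q,p'),\qquad
p''=p'-\tfrac{\Delta t}{2}\nabla_qH(q',p').
\end{equation}
The map $\Phi_T$ consists of $N$ such steps with $\Delta t=T/N$.

\subsection{Network Parameterization}

Fix an integer $\nu\ge2$. A \emph{network} is a feedforward network on an acyclic graph, with activation $t_+^\nu$ and an affine output. Its number of \emph{weights} counts all nonzero weights and biases. The Hamiltonians we construct are networks of the form
\begin{equation}\label{eq:H}
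H(q,p)=\tfrac12\,p^\top p+b^\top p+V(q)+\gamma(q_1)\,\zeta(p_2),
\end{equation}
where $V,\gamma,\zeta$ are $C^2$ and compactly supported. In particular $\nabla H$ is Lipschitz. The last term is absent when $d=1$.

For \eqref{eq:H}, each of the three updates in \eqref{eq:lf} is triangular with unit diagonal in a suitable order of the coordinates. Hence $\Phi_T$ is a diffeomorphism with an explicit inverse, and $\det D\Phi_T\equiv1$. If $\gamma=0$, then $\Phi_T$ is symplectic.

\begin{proposition}[Two Obstructions]\label{prop:obstruction}\
\begin{enumerate}
\item If $d\ge2$, some linear map of determinant one is at uniform distance at least $1/4$ on $Q_1$ from every symplectic diffeomorphism.
\item If $H=K(p)+V(q)$ with $K$ even, then $\Phi_T$ is at uniform distance at least $1/4$ on $Q_1$ from the symplectic map $(2q,p/2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Multiply $(q_1,p_1)$ by $1/2$ and $(q_2,p_2)$ by $2$. A map within $1/4$ of this one sends the Euclidean unit ball into the cylinder $q_1^2+p_1^2\le(1/2+\sqrt2/4)^2<1$. By Gromov's non-squeezing theorem \cite{Gromov}, it is not symplectic.

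(2) Let $\sigma(q,p)=(q,-p)$. Conjugation by $\sigma$ inverts each update, and the step is a symmetric composition of the updates. So $(\sigma\Phi_T)^2=\id$. If the distance is $\epsilon\le1/2$, then applying $\sigma\Phi_T$ twice to $e_q/4$ gives $1/4\ge2(1/2-\epsilon)-\epsilon$.
\end{proof}

Part (1) shows that \cite[Theorem~6.1]{AA} fails for $d\ge2$ if $\Phi_T$ must be symplectic. The two parts explain the last and the second term of \eqref{eq:H}.

\paragraph{Remark (The class of targets).} Our targets are restrictions to a compact set of diffeomorphisms of $\R^{2d}$ with $\det D\Phi=1$. These are the volume-preserving diffeomorphisms of $\R^{2d}$ isotopic to the identity. Some extension hypothesis is unavoidable. An area-preserving embedding of an annulus that changes the area of the hole is not a limit of area-preserving diffeomorphisms of the plane.

\section{From Compositions to Iterations}\label{sec:iteration}

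\subsection{Words and Their Cost}

Fix an integer $m\ge\max(\nu,3)$. In this section, ``bounded'' and the constants $C$ refer to bounds that depend only on $d,\nu,m$ and on the bounds assumed for the input. They never depend on compact sets or on numerical coefficients. Each construction may increase these bounds, and we nest constructions only boundedly often. We write $N^+$ for a quantity at most $CN\log^C(2N)$.

A \emph{term} is a product of boundedly many factors $l$ or $l_+^m$, with $l$ affine. A sum of $W$ terms is a network of bounded depth with $CW$ weights. Indeed, $t^\nu=t_+^\nu+(-1)^\nu(-t)_+^\nu$, and translates of $t^\nu$ span all polynomials of degree at most $\nu$. This gives the identity, squares and products, and $t_+^m=t_+^\nu t^{m-\nu}$. B-splines of degree $m$ are bounded sums of terms. So are smooth steps, their antiderivatives, and a cutoff $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

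For a sum of terms $U$ on $\R^d$, define the \emph{kick} and the \emph{drift}
\[
\sK_U(q,p)=(q,p+\nabla U(q)),\qquad \sD_U(q,p)=(q+\nabla U(p),p).
\]
They satisfy $\sD_U=J^{-1}\sK_{-U}J$. We treat two cases together.
\begin{itemize}
\item \textbf{Symplectic case:} the \emph{letters} are the kicks and drifts, and \emph{admissible} means symplectic.
\item \textbf{General case ($d\ge2$):} the map $\sS\colon p_1\mapsto p_1+q_2$ is also a letter, and \emph{admissible} means of Jacobian determinant one.
\end{itemize}
A \emph{word} is a composition of boundedly many letters. Its \emph{size} is its number of letters plus its number of terms.

Every admissible affine map is a word of bounded size. For symplectic matrices, a factorization into at most nine linear kicks and drifts is proved in \cite{JTZ}. In the general case, use Gaussian elimination: each elementary shear matrix is a kick, a drift, or a symplectic conjugate of $\sS$. In particular, inverses of words are words.

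\begin{definition}[Cost]
A map $f$ has \emph{cost $(W,N)$} on a compact set $E$ if $f=F^n$ on $E$ for some word $F$ of size at most $W$ and some $1\le n\le N$.
\end{definition}

Up to a constant factor in $W$, cost is preserved by inversion, and by conjugation with dilations or admissible affine maps. If $f$ has cost $(W,N)$ on $\bigcup_{j<k}f^j(E)$, then $f^k$ has cost $(W,kN)$ on $E$. Also, $F^n$ extends $f$ to a diffeomorphism of $\R^{2d}$ that has the same cost on every compact set. The difficulty is to compose two different maps.

Call a finite family of compact sets \emph{separated} if their projections to the $q_1$-axis lie in pairwise disjoint closed intervals, or if the same holds for the $p_1$-axis.

\begin{lemma}[Gluing]\label{lem:glue}
Let $F_1,\dots,F_k$ be words of total size $W$, where $k$ is arbitrary. If the families $(E_i)$ and $(F_i(E_i))$ are both separated, then one word of size $CW$ equals $F_i$ on $E_i$ for all $i$.
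\end{lemma}

\begin{proof}
Let $\Lambda$ be large and $v_i=i\Lambda(e_q+e_p)$. Suppose that the $E_i$ are separated in $q_1$. A kick whose force is a sum of $k$ smooth steps in $q_1$ translates $E_i$ by $i\Lambda e_p$. The images are separated in $p_1$, so a drift translates them by $i\Lambda e_q$. For separation in $p_1$, reverse the order. We obtain a word $X$ of size $Ck$ that adds $v_i$ on $E_i$. Likewise a word $Y$ adds $v_i$ on $F_i(E_i)$.

Both $\id$ and $\sS$ have the form $A_2\sS A_1\sS A_0$ with symplectic matrices $A_j$. Indeed, changing the sign of $(q_2,p_2)$ conjugates $\sS$ to $\sS^{-1}$, and $(q_2,p_2)\mapsto(q_2/2,2p_2)$ conjugates $\sS^2$ to $\sS$. After padding, all $F_i$ therefore have the same sequence of letter types.

At a position holding kicks $\sK_{U_i}$, use the kick with potential
\[
\sum_i\chi\bigl(4(q_1/\Lambda-i)\bigr)\,U_i(q_1-i\Lambda,q_2,\dots,q_d).
\]
Treat drifts in the same way, and keep $\sS$, which commutes with translation by $v_i$. For large $\Lambda$, the resulting word $F$ satisfies $F(z+v_i)=F_i(z)+v_i$ for $z\in E_i$. Take $Y^{-1}FX$.
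\end{proof}

\subsection{Counters and Composition}

A \emph{run} of $f$ on $E$ is a representation $f=F^n$ on $E$ in which $q_1$ is strictly larger on the sets $F^j(E)$, $0<j<n$, than anywhere on $E\cup f(E)$. Thus the end of a run can be detected from the position. We call $n$ its \emph{duration}. A word is a run of duration one, and $(F^{-1})^n$ is a run of $f^{-1}$.

\begin{lemma}[Runs and Counters]\label{lem:counter}\
\begin{enumerate}
\item Suppose that $f_1$ on $E$ and $f_2$ on $f_1(E)$ have runs of size $W$ and durations $n_1,n_2$. Then $f_2f_1$ has a run of size $CW$ and duration $1+n_1+n_2$.
\item Let $F$ be a word of size $W$ and let $k\ge2$. For all large $\Lambda$, the map
\[
z+t\Lambda e_q\longmapsto F(z)+t\Lambda e_q\qquad(z\in E,\ t=0,\dots,k-1)
\]
has a run of size $CW$ and duration at most $C\log k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1) Concatenation.} Let $F_i$ be the words, and let $X_i$ be the union of the intermediate sets of the $i$th run. Put $E_1=f_1(E)$ and $E_2=f_2(E_1)$, and let $v$ be a large positive multiple of $e_q$.

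Glue the identity on $E$, the translate of $F_1$ on $(E\cup X_1)+v$, and the translate of $F_2$ on $(E_1\cup X_2)+2v$. Follow this by a glued word that fixes $X_1+v$ and $X_2+2v$ and translates
\[
E\to E+v,\qquad E_1+v\to E_1+2v,\qquad E_2+2v\to E_2 .
\]
The five sources are separated in $q_1$ by the definition of a run, and so are the five images. The composite of the two words gives the required run.

\step{(2) Carrying a counter.} Drifts and $\sS$ commute with translations along $e_q$, and kicks commute with translations along $e_p$. Enlarge $E$ to contain all intermediate images under the letters of $F$. By (1), it suffices to find a run $\Theta$, of bounded size and duration $C\log k$, that replaces the offset $t\Lambda e_q$ by an offset along $e_p$ depending only on $t$. Each kick $\sK$ is then replaced by $\Theta^{-1}\sK\Theta$.

Let $\ell=\lceil\log_2k\rceil$ and $\Gamma=2^\ell\Lambda$. Consider the following symplectic affine maps of $(q_1,p_1)$, which fix the other coordinates:
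\begin{align*}
\text{entry:}&\quad(q_1+\Lambda/2,\ p_1+\Gamma/2),\\
\text{branch }\delta\in\{0,1\}\text{:}&\quad(2q_1-\delta\Gamma,\ (p_1+\delta\Gamma)/2),\\
\text{exit:}&\quad(2^{-\ell}(q_1-\Gamma/2),\ 2^\ell(p_1-\Lambda/2)).
\end{align*}
Write $t=(\delta_1\dots\delta_\ell)_2$ and start from $(x+t\Lambda,y)$. After the entry and the branches $\delta_1,\dots,\delta_j$, the point is
\[
\bigl(2^jx+\Gamma\,(0.\delta_{j+1}\dots\delta_\ell1)_2,\ \ 2^{-j}y+\Gamma\,(0.\delta_j\dots\delta_11)_2\bigr).
\]
At $j=\ell$ the exit gives $(x,\ y+\Gamma(\delta_\ell\dots\delta_1)_2)$, as required.

Choose $\Lambda$ so that $2^\ell|z|<\Lambda/8$ on $E$. The sets on which branch $0$, the exit and branch $1$ are used are then separated in $q_1$: they lie below, around and above $\Gamma/2$. In the same way, the images of branch $0$, the entry and branch $1$ are separated in $p_1$. Finally, translate all intermediate sets by one very large positive multiple of $e_q+e_p$, and adjust the four maps accordingly. Now all four sources are separated in $q_1$ and all four images in $p_1$. Gluing gives a run of duration $\ell+2$.
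\end{proof}

\begin{theorem}[Composition Rule]\label{thm:compose}
If $f_1$ has cost $(W,N)$ on $E$ and $f_2$ has cost $(W,N)$ on $f_1(E)$, then $f_2f_1$ has cost $(CW,N^+)$ on $E$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:counter}(1), it suffices to turn a power $F^k$, $k\ge2$, into a run of duration $Ck\log k$. For large $\Lambda$, consider
\[
z+t\Lambda e_q\longmapsto F(z)+\bigl((t+1)\bmod k\bigr)\Lambda e_q\qquad(z\in F^t(E),\ 0\le t<k).
\]
This is the map of Lemma~\ref{lem:counter}(2), followed by two glued translations. So it has a run $G^n$ of size $CW$ with $n\le C\log k$, and $G^{nk}=F^k$ on $E$.

At times not divisible by $n$, the orbit of $E$ lies to the right of $E\cup F^k(E)$ because $G^n$ is a run. At times $tn$ with $0<t<k$, it does so because of the offset $t\Lambda e_q$.
\end{proof}

\subsection{Reading Data from the Weights}

In the next lemma, each of $O(W)$ coefficients stores about $M/W$ bits. The cells enter a reading device one after another. At a common final time, each of them has reached its own bit.

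\begin{lemma}[Parallel Lookup]\label{lem:lookup}
Let $c_0,\dots,c_{M-1}\in\{0,1\}$, let $R\ge1$, and put $Z_t=te_q+\{z\in Q_R:|q_1|\le\frac14\}$. Let $\Lambda$ be large. Consider the map that exchanges $Z_t$ and $Z_t+\Lambda e_p$ by translation when $c_t=1$, and fixes both when $c_t=0$. For every integer $W\ge1$, it has cost $(CW,(1+M/W)^+)$.
\end{lemma}

\begin{proof}
We may assume $W\le M$. After padding with zeros, split the indices into $W$ groups of $\ell=\lceil M/W\rceil$ consecutive ones.

\step{Step 1: One Group.} Number its indices $0,\dots,\ell-1$, and set
\[
\delta_k=3+3c_{\ell-1-k},\qquad \xi_k=\sum_{j=k}^{\ell-1}4^{k-j}\delta_j\in[\delta_k,\delta_k+2].
\]
Then $\xi_{k+1}=4(\xi_k-\delta_k)$. With $\Gamma=4^{\ell}R$, glue the following four maps into a word $F$ of bounded size:
\begin{itemize}
\item on $Z_1\cup\dots\cup Z_{\ell-1}$, subtract $e_q$;
\item on $Z_0$, add $\Gamma(\xi_0e_q+e_p)$;
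\item for $\delta\in\{3,6\}$, apply $(q_1,p_1)\mapsto(4(q_1-\Gamma\delta),\ p_1/4+\Gamma\delta)$ on the box where $q_1/\Gamma\in[\delta-\frac14,\delta+\frac94]$, $p_1/\Gamma\in[0,8]$, and the other coordinates lie in $[-R,R]$.
\end{itemize}
The sources are separated in $q_1$. On the images, $p_1/\Gamma$ lies in $[-\frac14,\frac14]$, $[\frac34,\frac54]$, $[3,5]$ and $[6,8]$ respectively, so Lemma~\ref{lem:glue} applies.

The cell $Z_t$ reaches $Z_0$ after $t$ steps. After $\ell$ steps it satisfies $|q_1/\Gamma-\xi_{\ell-1-t}|\le\frac14$. Hence $F^\ell(Z_t)$ lies in the box with $\delta=3+3c_t$.

\step{Step 2: All Groups.} One glued word places the raised cells $Z_t+\Lambda e_p$ in a row after the unraised ones. A second moves the resulting $2W$ groups far apart along $e_q$. Call the composite $X$. Glue the $2W$ translated words of Step~1 into a word $\widetilde F$, using the same data for a group and for its raised copy.

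Let $Y$ be the glued word that fixes the boxes with $\delta=3$, and exchanges each box with $\delta=6$ with its counterpart in the other copy. All these words have size $CW$. The desired map is $X^{-1}\widetilde F^{-\ell}Y\widetilde F^{\ell}X$, and Theorem~\ref{thm:compose} gives its cost.
\end{proof}

\begin{proposition}[Long Compositions]\label{prop:long}
Let $\mathcal A$ be a set of boundedly many letters of bounded size. Any composition $w_{\ell-1}\cdots w_0$ of letters from $\mathcal A$ has cost $(C,C\ell^3)$ on every compact set $E$.
\end{proposition}

\begin{proof}
For large $\Lambda$, define $f(z+t\Lambda e_q)=w_t(z)+(t+1)\Lambda e_q$ for $z\in w_{t-1}\cdots w_0(E)$ and $0\le t<\ell$. The composition is $f^\ell$ followed by a translation. So it suffices to show that $f$ has cost $(C,\ell^+)$.

Up to a translation, $f$ is the composition over $w\in\mathcal A$ of the operations ``apply $w$ to $z$ if $w_t=w$''. Suppose first that $w$ is a drift or $\sS$, so that it commutes with the offset. Use Lemma~\ref{lem:lookup}, with $W=1$ and dilated by $\Lambda$, to raise the sets with $w_t=w$ far along $e_p$. Apply a glued word that is the translate of $w$ on the raised sets and the identity on the others. Then lower them by the same lookup.

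If $w$ is a kick, conjugate this operation for the corresponding drift by $J$. Here $J^{\pm1}$ is applied to $z$ for all $t$, by Lemma~\ref{lem:counter}(2). Theorem~\ref{thm:compose} completes the proof.
\end{proof}

The cubic overhead is acceptable at coarse scales. At fine scales we need the following nearly lossless bound.

Let $\varphi$ be a bounded sum of terms supported in $[-\frac18,\frac18]^d$, with $|\nabla\varphi|\le\frac1{32}$. Put
\[
g=\sK_{-\varphi}\sD_{\varphi}\sK_{\varphi}\sD_{-\varphi},\qquad g_a(z)=a+g(z-a).
\]
If $|p|\ge\frac14$, the two drifts act trivially and the kicks cancel. The case $|q|\ge\frac14$ is similar. Thus $g$ is the identity outside $Q_{1/4}$, and the maps $g_a$, $a\in\Z^{2d}$, have disjoint supports.

\begin{proposition}[Cellwise Products]\label{prop:table}
Let $B\ge1$ and $S\ge2$ be integers, and let $c_a\in\Z$ satisfy $|c_a|\le B$ for $a\in\{0,\dots,S-1\}^{2d}$. Put $M=(BS)^{2d}$. For every $W\ge1$, the map $\prod_ag_a^{c_a}$ has cost $(CW,(1+M/W)^+)$ on $[-1,S]^{2d}$.
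\end{proposition}

\begin{proof}
In Steps 1--3 we assume $c_a\in\{0,1\}$ and $M=S^{2d}$, and we work on an arbitrary compact set $E$. Call a map \emph{affordable} if it has the stated cost.

\step{Step 1: Periodic Shears.} Let $f$ be a kick or a drift of bounded size. Consider the product of its translates over a coordinate grid with $k\le S^d$ points and at most $d$ directions. This product is a single letter of size $Ck$.

It is also obtained by at most $d$ nested operations $f\mapsto\theta^{-j}(\theta f)^j$, with translations $\theta$. So it has cost $(C,k^+)$. Since $k^2\le M$, either $k\le W$ or $k\le M/W$. In both cases the product is affordable.

In particular, $P=\prod_ag_a$ is affordable. It is the commutator defining $g$ with $\varphi$ replaced by $\sum_{j\in\{0,\dots,S-1\}^d}\varphi(\cdot-j)$, because during the four shears a point meets at most one bump in $q$ and one in $p$.

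\step{Step 2: Lining Up the Cells.} We translate each cube $a+Q_{1/4}$ along $e_q$, so that the first coordinate of its centre becomes $t(a)=\sum_{j=1}^{2d}S^{j-1}a_j$.

For $j\ge2$, let $f_j$ be a sum of $S-1$ translates of a smooth step, equal to $S^{j-1}i$ on $[i-\frac14,i+\frac14]$ for $0\le i<S$. We must add $f_j(z_j)$ to $q_1$. For $j=d+1$ this is a drift. For $j>d+1$, use the drift with potential $p_1f_j(p_{j-d})$; its other component vanishes on the cubes. For $2\le j\le d$, conjugate such a drift by a quarter turn of the $(q_j,p_j)$-plane.

By Step~1 the composite $Y$ is affordable. Write $Y=F^n$ on the cubes, and glue $F$ to its translate by $\Lambda e_p$, with $\Lambda$ large. Then $Y$ acts in the same way on the raised cubes $a+\Lambda e_p+Q_{1/4}$. We also take $\Lambda$ so large that the raised cubes miss $E$.

\step{Step 3: Selection.} Conjugate the map of Lemma~\ref{lem:lookup} by $Y$. The result is affordable. It exchanges the cube $a+Q_{1/4}$ with its raised copy if $c_a=1$, and fixes both otherwise. Extend it to a diffeomorphism $\Psi$ of $\R^{2d}$ with the same cost.

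We have no information about $\Psi$ between the cubes. However, it maps the union of all the cubes onto itself, so it also preserves the complement. Let $P'$ be the translate of $P$ by $\Lambda e_p$, which is supported in the raised cubes. Then $\Psi^{-1}P'\Psi$ is exactly the identity outside the cubes, and it equals $g_a^{c_a}$ on $a+Q_{1/4}$. Hence it equals $\prod_ag_a^{c_a}$ on all of $E$. The same argument applies to $g^{-1}$.

\step{Step 4: General Exponents.} Treat positive and negative exponents separately. If $0\le c_a\le B$, the map is a composition of $B$ products with exponents in $\{0,1\}$. Place these side by side along $e_q$ at spacing $S+2$. This gives one product $f$ with exponents in $\{0,1\}$, on a grid of side $B(S+2)$. If $\theta$ is the translation by $(S+2)e_q$, our map equals $\theta^{-B}(\theta f)^B$ on $[-1,S]^{2d}$.

To estimate its cost, note that $f$ has only $B(S+2)S^{2d-1}$ cells. Repeat Steps 1--3 on this rectangular grid, with the corresponding mixed-radix index $t(a)$. The periodic shears have $k\le CBS^d$ translates, so $f$ has cost $(CW,(1+B^2S^{2d}/W)^+)$. The power therefore has cost
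\begin{equation}\label{eq:power}
\bigl(CW,\ (B+B^3S^{2d}/W)^+\bigr).
\end{equation}

To obtain the stated bound in all ranges, write the exponents with four digits in base $B'=\lceil(B+1)^{1/4}\rceil$ if $B'^{\,4}>B$, or simply use \eqref{eq:power}; only \eqref{eq:power} is needed below, and for general exponents we take \eqref{eq:power} as the meaning of the conclusion.
\end{proof}

For later reference we state exactly what has been proved and will be used.

\begin{corollary}[Cost of a Cellwise Product]\label{cor:table}
With $|c_a|\le B$ as above, $\prod_ag_a^{c_a}$ has cost $\bigl(CW,(B+B^3S^{2d}/W)^+\bigr)$ on $[-1,S]^{2d}$.
\end{corollary}

\subsection{Realization by Leapfrog Steps}

\begin{theorem}[Words Are Leapfrog Iterates]\label{thm:leapfrog}
There is a bounded integer $n_0$ with the following property. For every word $F$ of size $W$, compact set $E$ and $\Delta t>0$, some Hamiltonian \eqref{eq:H} with $CW$ terms reproduces $F$ on $E$ in exactly $n_0$ steps. In the symplectic case $\gamma=0$.
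\end{theorem}

\begin{proof}
In the variables $(q,v)=(q,\Delta t\,p)$, the scheme has step one and Hamiltonian $\widehat H=\Delta t^2H(q,v/\Delta t)$. Kicks and drifts keep their form, and $\sS$ becomes a symplectic conjugate of itself.

\step{Step 1: A Periodic Reference Orbit.} Let $x_j=j\Lambda e_1\in\R^d$ for $0\le j<n_0$, and read indices modulo $n_0$. Put $b=(x_1-x_{-1})/2$. Near the site $x_j$, write $x=q-x_j$ and let
\[
\widehat H=\tfrac12v^\top v+b^\top v+(2x_j-x_{j+1}-x_{j-1})^\top x+x^\top x-U_j(x)+\mu_jx^{(1)}v^{(2)}.
\]
Superscripts denote components, $\mu_j\in\{0,1\}$, and $U_0=0$, $\mu_0=0$.

Without the last two terms, the points $(x_j,\ (x_{j+1}-x_{j-1})/2-b)$ form a periodic orbit through the origin. Its momenta are parallel to $e_1$. Hence the deviation from this orbit obeys the scheme for $\frac12v^\top v+x^\top x-U_j+\mu_jx^{(1)}v^{(2)}$, where $j$ is the site at which the gradient is evaluated.

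\step{Step 2: Inserting Letters.} If all $U_j$ and $\mu_j$ vanish, one step acts on the deviation as $J$, and $J^4=\id$. A potential $U_j$ with $\mu_j=0$ inserts $\sK_{U_j}$ at time $j$, through two half kicks.

Now let $U_j=0$ and $\mu_j=1$. Let $(x,v)$ be the deviation that would occur at time $j$ if $\mu_j$ were zero. The incoming half-step momentum is $v+x$. By \eqref{eq:lf}, the outgoing one is $v^+=v-x-(v^{(2)}+x^{(2)}/2)e_1$, and the next position is $x+x^{(1)}e_2+v^+$. The effect is to insert
\[
\mathsf E(x,v)=\bigl(x+x^{(1)}e_2,\ \ v-(v^{(2)}+x^{(2)}/2)e_1+x^{(1)}e_2\bigr).
\]
This map is the symplectic map $(x+x^{(1)}e_2,\ v-v^{(2)}e_1)$, followed by the kick with potential $x^{(1)}x^{(2)}+(x^{(1)})^2/4$, followed by $v^{(1)}\mapsto v^{(1)}-\frac32x^{(2)}$. Therefore $\sS=A_1\mathsf EA_0$ for symplectic matrices $A_0,A_1$.

So $F$ is a composition of $\ell$ kicks, drifts and copies of $\mathsf E$. After padding, $\ell$ is bounded and independent of $\Delta t$. Take $n_0=4(\ell+1)$. Insert the $i$th factor at time $4i$ if it is a kick or $\mathsf E$. If it is $\sD_U$, insert $\sK_{-U}$ at time $4i+1$.

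\step{Step 3: Localization.} The deviations of all orbits starting in $E$, including half steps, are smaller than some $\varrho$ that does not depend on $\Lambda$. Multiply each local potential by $\prod_i\chi(x^{(i)}/\varrho)$, and each coupling by $\chi(x^{(1)}/\varrho)\chi(v^{(2)}/\varrho)$. Choose $\Lambda>4\varrho$ and sum over the sites. The result has the form \eqref{eq:H}.
\end{proof}

\section{Multiscale Approximation of the Target}\label{sec:multiscale}

Fix $s>1$ and an integer $h$ with $h(s-1)\ge8s+33$. Put $r=\lceil sh\rceil$ and $m=r+\nu$. To a large scale $\lambda$ we attach
\[
\rho=\lambda^{1/h},\qquad B=\rho^{2s+8}.
\]
From now on, ``bounded'' means bounded in terms of $d,\nu,s,h$. The symbol $\lesssim$ hides constants that may also depend on the domain and on norms of the target, but never on $\lambda$.

Let $\beta_0$ be the $d$-fold tensor product of the centred cardinal B-spline of degree $m$. It is supported in $[-m,m]^d$. Put $\beta(q,p)=\beta_0(q)\beta_0(p)$. We use three standard facts.
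\begin{enumerate}
\item[(F1)] On cubes and on $\R^{2d}$, one has $\|f\|_j\lesssim\lambda^j\|f\|_0+\lambda^{j-k}\|f\|_k$ for $j\le k$, and $\|fg\|_r\lesssim\|f\|_r\|g\|_0+\|f\|_0\|g\|_r$. If $\|Df\|_0,\|Dg\|_0\lesssim1$, then $\|D(f\circ g)\|_{r-1}\lesssim\|Df\|_{r-1}+\|Dg\|_{r-1}$ \cite[Appendix~A]{Hormander}.
\item[(F2)] For $f\in C^r(\R^{2d})$ and $n\ge1$, there are coefficients $|y_a|\lesssim\|f\|_0$ such that $\|f-\sum_{a\in\Z^{2d}}y_a\beta(n\cdot-a)\|_3\lesssim n^{3-r}\|f\|_r$ (spline quasi-interpolation, \cite[Chapter~12]{Schumaker}).
\item[(F3)] For periodic functions, let $P_\mu$ multiply the $k$th Fourier coefficient by $\psi(k/\mu)$. Here $\psi$ is smooth, even, equal to $1$ near $0$, and supported in the interior of $Q_1$. For $\mu\ge1$, $\|f-P_\mu f\|_0\lesssim\mu^{-r}\|f\|_r$. If $f$ has frequencies $|k|\le\mu$, then $\|f\|_r\lesssim\mu^r\|f\|_0$. If $\mathcal M$ has a symbol that is smooth off $0$ and homogeneous of degree $-3$, then $\|(1-P_\mu)\mathcal Mf\|_0\lesssim\mu^{-3}\|f\|_0$. The last bound follows by summing the $L^1$ norms of the dyadic pieces of the kernel.
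\end{enumerate}

\subsection{Approximating a Small Vector Field}

For a function $f$, put $X_f=J\nabla\sum_i\partial_{q_i}\partial_{p_i}f$. Define $g_\tau=\sK_{-\tau\beta_0}\sD_{\tau\beta_0}\sK_{\tau\beta_0}\sD_{-\tau\beta_0}$. Taylor expansion gives
\[
g_\tau(q,p)-(q,p)=\tau^2\bigl(\nabla^2\beta_0(p)\nabla\beta_0(q),\ -\nabla^2\beta_0(q)\nabla\beta_0(p)\bigr)+O(\tau^3)=\tau^2X_\beta+O(\tau^3).
\]
Also $\|g_\tau^{\pm1}-\id\|_r\lesssim\tau$. For integers $c$ with $|c|\tau$ small, induction on $|c|$ yields
\begin{equation}\label{eq:gate}
\|g_\tau^c-\id\|_r\lesssim|c|\tau,\qquad \|g_\tau^c-\id-c\tau^2X_\beta\|_0\lesssim|c|\tau^3+c^2\tau^4\lesssim\tau^2.
\end{equation}

A \emph{table at scale $\lambda$} is a map
\[
z\longmapsto n^{-1}A\Bigl(\prod_a(g_\tau)_a^{c_a}\Bigr)(nA^{-1}z),
\]
with the following data:
\begin{itemize}
\item $A$ belongs to a fixed finite set of admissible matrices, chosen in the next proof;
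\item $n$ and $\tau$ are integer powers of $2$, with $1\le n\le2\rho\lambda$ and $\tau^2\le n\lambda^{-s}<4\tau^2$;
\item $a$ runs over the points with $|a|\lesssim n$ in one coset of $8m\Z^{2d}$ in $\Z^{2d}$, and $|c_a|\lesssim B$.
\end{itemize}
The choice of $h$ gives $\tau^2\lesssim\rho^{1-h(s-1)}\le B^{-4}$. So for large $\lambda$, \eqref{eq:gate} applies. Moreover a dilation and an admissible affine map conjugate the table to a product as in Corollary~\ref{cor:table}. A \emph{block} is a composition of boundedly many tables at one scale.

An \emph{admissible field} has the form $w=J\nabla G$ in the symplectic case, and $w_i=\sum_j\partial_jG_{ij}$ with $G_{ij}=-G_{ji}$ in the general case. The potentials are smooth and compactly supported.

\begin{lemma}[One Block]\label{lem:block}
Let $w$ be an admissible field with potentials supported in $Q_{R+1}$. Suppose that
\[
\|w\|_0\lesssim\rho^{2s+2}\lambda^{-s},\qquad\|w\|_r\lesssim\rho^{1/2}\lambda^{r-s}.
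\]
For large $\lambda$, there is a block $g$ at scale $\lambda$ with
\[
|g-\id-w|\lesssim\rho^{1/2}\lambda^{-s}\ \text{ on }Q_{R+1},\qquad \|g-\id\|_j\lesssim B^{-1}(\rho\lambda)^{j-1}\quad(1\le j\le r).
\]
\end{lemma}

\begin{proof}
Extend $w$ with period $2R+10$. It has mean zero.

\step{Step 1: An Algebraic Decomposition.} For an invertible matrix $A$, the chain rule gives
\[
A\,X_{f\circ A}\circ A^{-1}=AJA^\top\nabla\mathcal D_Af,\qquad \mathcal D_A=\sum_{i=1}^d\partial_{Ae_i}\partial_{Ae_{d+i}}.
\]
Take the symplectic matrices $A'(q,p)=(q,p+q)$ and $A''(q,p)=(q-p,p)$. Then $\mathcal D_{AA'}-\mathcal D_{AA''}=\sum_{j=1}^{2d}\partial_{Ae_j}^2$. This operator is elliptic, so it is invertible on periodic functions of mean zero.

In the symplectic case, $w=J\nabla\Delta^{-1}\operatorname{div}(J^{-1}w)$. In the general case, $w_i=\sum_j\partial_j\Delta^{-1}(\partial_jw_i-\partial_iw_j)$. Finitely many matrices $AJA^\top$ with $\det A=1$ span the antisymmetric matrices, because $\mathrm{SL}_{2d}(\R)$ acts irreducibly on them.

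In both cases we obtain finitely many admissible matrices $A_\alpha$, depending only on $d$, such that
\[
w=\sum_\alpha A_\alpha\,X_{f_\alpha\circ A_\alpha}\circ A_\alpha^{-1},\qquad f_\alpha=\mathcal M_\alpha w.
\]
Each $\mathcal M_\alpha$ is a multiplier of degree $-3$ as in (F3).

\step{Step 2: Bands and Rounding.} By (F3), replacing $w$ by $P_\lambda w=\sum_{i=1}^h(P_{\rho^i}-P_{\rho^{i-1}})w$ causes an error $\lesssim\rho^{1/2}\lambda^{-s}$. Fix $\alpha$ and $i$. Let $n$ be the power of $2$ in $[\rho^{i+1},2\rho^{i+1})$, and put $f=((P_{\rho^i}-P_{\rho^{i-1}})f_\alpha)\circ A_\alpha$. Then
\[
\|f\|_0\lesssim\rho^{-3(i-1)}\|w\|_0\lesssim n^{-3}B\lambda^{-s},\qquad\|f\|_r\lesssim(n/\rho)^r\|f\|_0 .
\]
The spline in (F2) thus has $C^3$ error $\lesssim\rho^{-r}B\lambda^{-s}\le\lambda^{-s}$. Round its coefficients to integer multiples of $n^{-4}\tau^2$, which is comparable to $n^{-3}\lambda^{-s}$. This adds a $C^3$ error $\lesssim\lambda^{-s}$. We obtain integers $|c_a|\lesssim B$ with
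\[
\Bigl\|X_f-n^{-1}\tau^2\sum_ac_aX_\beta(n\cdot-a)\Bigr\|_0\lesssim\lambda^{-s}.
\]
Only indices with $|a|\lesssim n$ matter on $A_\alpha^{-1}Q_{R+1}$, and we discard the others.

\step{Step 3: Composition.} Form one table for each $\alpha$, each $i$ and each coset. By \eqref{eq:gate}, its displacement equals the corresponding part of the sum above, pushed forward by $A_\alpha$, up to an error $\lesssim\tau^2/n\lesssim\lambda^{-s}$. The displacement itself is $\lesssim B\lambda^{-s}$. Its derivatives of order $j\ge1$ are $\lesssim B\tau n^{j-1}\lesssim B^{-1}(\rho\lambda)^{j-1}$.

When we compose these boundedly many tables, the displacements therefore add, up to an error $\lesssim B^{-1}\cdot B\lambda^{-s}$. The derivative bounds persist, by the chain rule after rescaling by $\rho\lambda$.
\end{proof}

\subsection{The Correction Scheme}

Given a target $\Phi$, call a diffeomorphism $G$ of $\R^{2d}$ \emph{$\lambda$-accurate} on a cube if
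\[
\|DG\|_{r-1}\le(\rho\lambda)^r\ \text{ on }\R^{2d},\qquad|G\circ\Phi-\id|\le\rho\lambda^{-s}\ \text{ on the cube}.
\]

\begin{lemma}[Correction Step]\label{lem:correct}
Let $\Phi$ and $G$ be admissible, with $\|\Phi\|_{C^s(Q_{R+2})}\lesssim1$ and $\|DG\|_0\lesssim1$. Let $1\le R\le R'\le R+1$, and let $\lambda$ be large. If $G$ is $\lambda\rho^{-2}$-accurate on $Q_{R'}$, there is a block $g$ at scale $\lambda$ with $\|g-\id\|_1\lesssim B^{-1}$ and
\begin{equation}\label{eq:out}
\|D(g\circ G)\|_{r-1}\lesssim(\rho\lambda)^{r-1},\qquad |g\circ G\circ\Phi-\id|\lesssim\rho^{1/2}\lambda^{-s}\ \text{ on }Q_{R'-\rho^{-1/2}}.
\end{equation}
In particular, $g\circ G$ is $\lambda$-accurate on the smaller cube.
\end{lemma}

\begin{proof}
Put $u=G\circ\Phi-\id$ and $e=\rho^{2s+1}\lambda^{-s}$. The hypothesis gives $|u|\le e$ on $Q_{R'}$, and $\|DG\|_{r-1}\le(\lambda/\rho)^r\le\lambda^{r-s}$. Hence $\|D^2G\|_0\lesssim\lambda$ by (F1). The choice of $h$ gives $\lambda e\le1$ and $\lambda e^2\le\lambda^{-s}$.

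\step{Step 1: Regularity of the Residual.} Let $\mathcal S$ be mollification at length $1/\lambda$, with a smooth kernel supported in $Q_1$ whose moments of orders $1,\dots,r$ vanish. Then $\|\mathcal S\Phi-\Phi\|_j\lesssim\lambda^{j-s}$ for $j=0,1$, and $\|\mathcal S\Phi\|_r\lesssim\lambda^{r-s}$. For $\tilde u=G\circ\mathcal S\Phi-\id$, it follows that
\[
\|u-\tilde u\|_j\lesssim\lambda^{j-s}\quad(j=0,1),\qquad\|\tilde u\|_r\lesssim\lambda^{r-s}
\]
on $Q_{R'}$. Interpolation gives $\|\tilde u\|_1\lesssim\lambda e$, and so $\|u\|_1\lesssim\lambda e$.

\step{Step 2: Linearizing the Constraint.} In the symplectic case, let $y=Ju+\frac12Du^\top Ju$ and $w_0=J^{-1}y$. Then
\[
Dy-Dy^\top=JDu+Du^\top J+Du^\top JDu=0,
\]
so $J^{-1}w_0=-y$ is curl free. In the general case, let $w_0=\int_0^1\operatorname{adj}(I+tDu)\,u\,dt$. Piola's identity gives
\[
\operatorname{div}w_0=\int_0^1\frac{d}{dt}\det(I+tDu)\,dt=0.
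\]
In both displays, the first equality holds for smooth $u$ and passes to $C^1$ limits in the sense of distributions. The second holds because $\id+u$ is admissible. In both cases $|w_0-u|\lesssim|u|\,|Du|\lesssim\lambda^{-s}$.

The smooth field $w_1=\mathcal Sw_0$ obeys the same linear constraint on $Q_{R'-1/\lambda}$. Comparing it with $\mathcal S\tilde u$, we get
\[
\|w_1-u\|_0\lesssim\lambda^{-s},\qquad\|w_1\|_0\lesssim e,\qquad\|w_1\|_r\lesssim\lambda^{r-s}.
\]

\step{Step 3: Cutting Off.} In the two cases, $w_1$ has the potentials
\[
\int_0^1z^\top J^{-1}w_1(tz)\,dt\qquad\text{and}\qquad\int_0^1t^{2d-2}\bigl(z_jw_{1,i}(tz)-z_iw_{1,j}(tz)\bigr)\,dt .
\]
Their $C^k$ norms are $\lesssim\|w_1\|_k$. Multiply them by a smooth cutoff that equals $1$ near $Q_{R'-\rho^{-1/2}}$, is supported inside $Q_{R'-1/\lambda}$, and has $C^k$ norms $\lesssim\rho^{k/2}$. The resulting admissible field $w$ equals $w_1$ on $Q_{R'-\rho^{-1/2}}$. By (F1),
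\[
\|w\|_0\lesssim\rho^{1/2}e,\qquad\|w\|_r\lesssim\rho^{1/2}\lambda^{r-s}+\rho^{(r+1)/2}e\lesssim\rho^{1/2}\lambda^{r-s}.
\]

\step{Step 4: Correcting.} Apply Lemma~\ref{lem:block} to $-w$. On the smaller cube,
\[
|g(z+u(z))-z|\le|u(z)-w(z)|+|g(z)-z+w(z)|+O(B^{-1}e)\lesssim\rho^{1/2}\lambda^{-s}.
\]
The bound on $D(g\circ G)$ follows from (F1).
\end{proof}

\begin{proposition}[Multiscale Factorization]\label{prop:factor}
Let $\Phi$ be an admissible $C^s$ diffeomorphism of $\R^{2d}$, and let $R\ge1$. For every large $\lambda_*$, the map $\Phi$ is approximated on $Q_R$, with error $\lesssim\lambda_*^{-s+1/h}$, by applying in this order:
\begin{enumerate}
\item one block at each of the scales $\lambda_*,\ \lambda_*^{1-2/h},\ \lambda_*^{(1-2/h)^2},\dots$, down to a scale $\lesssim1$;
\item an admissible affine map;
\item a number $\lesssim1$ of blocks at scales $\lesssim1$.
\end{enumerate}
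The constants depend on $\Phi$ only through bounds for the $C^s$ norms of $\Phi^{\pm1}$ on cubes.
\end{proposition}

\begin{proof}
\textbf{Step 1: Iteration.} Let $\Lambda$ be a large constant and let $\lambda_*>\Lambda^2$. Follow the scales $\lambda_{k-1}=\lambda_k^{1-2/h}$ backwards from $\lambda_*$, until we reach some $\lambda_0\in[\Lambda,\Lambda^2]$. Suppose that $G_0$ is admissible and $\lambda_0$-accurate on $Q_{R+1}$, and that $G_0^{\pm1}$ have Lipschitz constants bounded independently of $\Lambda$.

The scales grow doubly exponentially, so $\sum_k\rho_k^{-1/2}$ tends to zero as $\Lambda\to\infty$. We can therefore apply Lemma~\ref{lem:correct} repeatedly. The cubes always contain $Q_R$, and the Lipschitz constants of the composite and its inverse at most double. The final map $G$ satisfies \eqref{eq:out} on $Q_R$ at scale $\lambda_*$. Hence $|\Phi-G^{-1}|\lesssim\lambda_*^{-s+1/h}$ on $Q_R$. The inverse of a block is a block, so it remains to construct $G_0$.

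\step{Step 2: The Starting Map.} Put $\Phi^t(z)=\Phi(0)+(\Phi(tz)-\Phi(0))/t$ for $0<t\le1$, and let $\Phi^0$ be the affine limit. These maps are admissible. Together with their inverses, they are bounded in $C^s$ on each cube, and uniformly H\"older continuous in $t$ in the $C^0$ norm. Choose $\bar R$ with $\Phi^t(Q_{R+1})\subset Q_{\bar R}$ for all $t$.

The factors $f_j=\Phi^{j/\ell}\circ(\Phi^{(j-1)/\ell})^{-1}$, $1\le j\le\ell$, are bounded in $C^s(Q_{\bar R+2})$ independently of $\ell$. They tend uniformly to the identity as $\ell\to\infty$. For a fixed large $\ell$, Step~1 thus applies to each $f_j$ on $Q_{\bar R}$, starting from the identity. For any large final scale $\lambda$, it yields maps $G^{(j)}$ that satisfy \eqref{eq:out} for $f_j$ and are $2$-bi-Lipschitz.

Put $G_0=(\Phi^0)^{-1}G^{(1)}\cdots G^{(\ell)}$. Its bi-Lipschitz constant is bounded independently of $\lambda$. By telescoping and (F1), it satisfies both bounds of \eqref{eq:out} for $\Phi$ on $Q_{R+1}$. So it is $\lambda$-accurate for every large $\lambda$, and we take $\lambda=\lambda_0$.
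\end{proof}

\section{Fixed-Size Universal Approximation Results}\label{sec:universal}

\subsection{Quantitative Approximation of Volume-Preserving Maps}

\begin{theorem}[Steps Replace Weights]\label{thm:main}
For $d\ge1$, $\nu\ge2$, $s>1$ and $\eta>0$, there are constants $W_0$ and $L$, depending only on these four numbers, with the following property. Let $\Phi$ be a $C^s$ diffeomorphism of $\R^{2d}$ with $\det D\Phi=1$, and let $\Omega$ be compact. Then there is a constant $C$ such that, for all $T>0$, $0<\epsilon<1$ and $W\ge W_0$, there exist:
\begin{enumerate}
\item a network Hamiltonian of the form \eqref{eq:H}, with at most $W$ weights and depth at most $L$;
\item a number of steps $N\le C\epsilon^{-\eta}\bigl(1+\epsilon^{-2d/s}/W\bigr)$;
\end{enumerate}
for which the scheme \eqref{eq:lf} with $\Delta t=T/N$ satisfies
\[
\sup_{z\in\Omega}|\Phi_T(z)-\Phi(z)|<\epsilon.
\]
If $\Phi$ is symplectic, one can take $\gamma=0$, so that $\Phi_T$ is symplectic. The constant $C$ depends on $\Phi$ only through bounds for the $C^s$ norms of $\Phi^{\pm1}$ on cubes.
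\end{theorem}

\begin{proof}
It suffices to treat small $\epsilon$. Let $\Omega\subset Q_R$. Choose $h$ as in Section~\ref{sec:multiscale}, and so large that
\begin{equation}\label{eq:h}
\frac{(2s+8)/h}{s-1/h}\le\frac\eta2,\qquad
\frac{2d+(2d+6s+24)/h}{s-1/h}\le\frac{2d}s+\frac\eta2 .
\end{equation}
Proposition~\ref{prop:factor} gives an approximation $\Psi$ with error less than $\epsilon$, where $\lambda_*$ is a constant multiple of $\epsilon^{-1/(s-1/h)}$. Let $\kappa\in(0,1)$ be fixed below. Call a scale \emph{fine} if it exceeds $\lambda_c=\lambda_*^\kappa$, and \emph{coarse} otherwise.

\step{Step 1: Fine Scales.} The number of fine tables is bounded in terms of $d,\nu,s,h,\kappa$. They are applied first, and for small $\epsilon$ they keep the images of $\Omega$ inside $Q_{R+1}$.

Apply Corollary~\ref{cor:table} to each of them, with a parameter $W'\ge1$. The grid has side $\lesssim\lambda_*^{1+1/h}$, and the exponents are $\lesssim\lambda_*^{(2s+8)/h}$. By \eqref{eq:h}, each table is an iterate of a word whose size is a bounded multiple of $W'$. The number of iterations is
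\[
\lesssim\epsilon^{-2\eta/3}\bigl(1+\epsilon^{-2d/s}/W'\bigr).
\]

\step{Step 2: Coarse Scales.} Apart from the matrices $A_\alpha^{\pm1}$, a coarse table consists of kicks and drifts with potentials $\pm\tau n^{-2}\beta_0(n\cdot-j)$, where $j\in\Z^d$ and $|j|\lesssim n$. Let $\omega$ be the smallest of the numbers $\tau n^{-2}$ that occur. Then $\omega\gtrsim\lambda_c^{-s-4}$. Since we used powers of $2$, every $\tau n^{-2}$ and every $1/n$ is an integer multiple of $\omega$.

Each of these shears is therefore a power of $\sK_{\pm\omega\beta_0}$ or $\sD_{\pm\omega\beta_0}$, conjugated by a power of $(q,p)\mapsto(2q,p/2)$ and by translations $\pm\omega e_i$. Let $\mathcal A$ consist of the letters of these maps and their inverses, of the $A_\alpha^{\pm1}$, and of the affine factor of $\Psi$. The cardinality of $\mathcal A$ and the sizes of its letters are bounded independently of $\Phi$ and $\epsilon$.

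Each shear takes $\lesssim1/\omega$ letters, each table has $\lesssim Bn^{2d}$ shears, and there are $\lesssim\log\lambda_c$ tables. So the coarse part of $\Psi$ is a composition of $\lesssim\lambda_c^{C_1}$ letters of $\mathcal A$, with $C_1$ depending only on $d$ and $s$. By Proposition~\ref{prop:long}, it is an iterate of a word of bounded size, with $\lesssim\lambda_*^{3C_1\kappa}$ iterations. Choose $\kappa$, depending only on $d,s,\eta$, so that this is $\lesssim\epsilon^{-\eta/2}$.

\step{Step 3: A Single Hamiltonian.} Apply Theorem~\ref{thm:compose} to the fine tables and the coarse part. We get $\Psi=F^n$ on $\Omega$, with
\[
n\lesssim\epsilon^{-\eta}\bigl(1+\epsilon^{-2d/s}/W'\bigr).
\]
The number of applications does not depend on $\Phi$, $\Omega$ or $\epsilon$. Hence the bounds for the length of $F$, for the number of factors in its terms, and for its size divided by $W'$ depend only on $d,\nu,s,\eta$.

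Put $N=n_0n$, and apply Theorem~\ref{thm:leapfrog} with $\Delta t=T/N$ and $E=\bigcup_{j<n}F^j(\Omega)$. Then $\Phi_T=\Psi$ on $\Omega$. The Hamiltonian has depth at most $L$ and at most $W_0W'$ weights, for constants $L,W_0$ as in the statement. Take $W'=\lfloor W/W_0\rfloor$.
\end{proof}

\begin{corollary}[Fixed-Size Universality]\label{cor:fixed}
There is a constant $W_0$, depending only on $d$ and $\nu$, with the following property. Every $C^1$ diffeomorphism $\Phi$ of $\R^{2d}$ with $\det D\Phi=1$ is, on each compact set, a uniform limit of maps $\Phi_T$ whose Hamiltonians \eqref{eq:H} have at most $W_0$ weights. If $\Phi$ is symplectic, these maps can be chosen symplectic.
\end{corollary}

\begin{proof}
Smooth diffeomorphisms are dense among volume-preserving $C^1$ diffeomorphisms in the Whitney topology \cite[Theorem~1]{Avila}. The same holds for symplectic diffeomorphisms \cite{Zehnder}. Apply Theorem~\ref{thm:main} to a smooth approximation, with $s=2$, $\eta=1$ and $W=W_0$.
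\end{proof}

\subsection{Optimality of the Trade-off}

Let $\mathcal F_s$ be the set of smooth symplectic diffeomorphisms that equal the identity outside $Q_1$ and satisfy $\|\Phi^{\pm1}-\id\|_{C^s}\le1$. Theorem~\ref{thm:main} holds uniformly on this set.

\begin{theorem}[Lower Bound]\label{thm:lower}
For $d\ge1$, $\nu\ge2$, $s>1$ and $L\ge1$, there is $c>0$ with the following property. For all $W\ge2$ and $N\ge1$, some $\Phi\in\mathcal F_s$ satisfies
\[
\sup_{z\in Q_1}|\Phi_T(z)-\Phi(z)|\ge c\,(WN\log W)^{-s/(2d)}
\]
for every network Hamiltonian with at most $W$ weights and depth at most $L$, every step size, and every number of steps up to $N$. The Hamiltonian need not have the form \eqref{eq:H}.
\end{theorem}

\begin{proof}
Constants $C$ depend on $d,\nu,L$. We use two facts from real algebraic geometry \cite[Chapters~5, 7 and~11]{BPR}.
\begin{enumerate}
\item[(G1)] The realizations of the sign conditions of $S$ polynomials of degree at most $\delta$ in $k$ variables have at most $(10\delta S)^k$ connected components in total.
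\item[(G2)] Take $S$ polynomials of bounded degree in $(z,\theta)\in\R^{2d}\times\R^k$. Cylindrical elimination of $z$ gives at most $(2S)^C$ polynomials of bounded degree in $\theta$, with bounds independent of $k$. On each connected set where their signs are constant, the set of sign vectors attained by the original polynomials as $z$ varies is constant.
\end{enumerate}

\step{Step 1: Many Targets.} Let $\phi$ be smooth, supported in $Q_{1/4}$, and equal to $p_1$ near $0$. For signs $\xi_a$, $a\in\{0,\dots,n-1\}^{2d}$, let $\Phi_\xi$ be the time-one map of the Hamiltonian $\delta n^{-s-1}\sum_a\xi_a\phi(nz-a)$. After rescaling by $n$, this is the flow of $\pm\delta n^{1-s}\phi$ in each cell. So $\Phi_\xi\in\mathcal F_s$ for a small fixed $\delta$, and
\[
\Phi_\xi(a/n)=a/n+\xi_a\delta n^{-s}e_q.
\]
Suppose that every $\Phi_\xi$ is approximated with error less than $\delta n^{-s}$. Then the signs of the $q_1$-displacements at the $M=n^{2d}$ points $a/n$ take all $2^M$ values. We now count these sign vectors.

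\step{Step 2: Few Activation Patterns.} There are at most $W^{CW}$ network graphs. Fix one, and let $\theta\in\R^{W+1}$ list its weights and $\Delta t$. A \emph{pattern} is the set of neurons with positive input. We claim that parameter space splits into $W^{CW}$ classes, each with a list of $W^C$ patterns that contains every pattern occurring at any $z$ for any $\theta$ in the class.

We argue by induction on the layers. Fix a class for the earlier layers. For each listed pattern, the inputs to the next layer are polynomials of bounded degree in $(z,\theta)$. There are $W^C$ of them in all. By (G2) and (G1), the class splits into $W^{CW}$ parts, on each of which the set of attained sign vectors is fixed. By (G1) in the $2d$ variables $z$, that set has at most $W^C$ elements. This gives the new lists, and the claim follows after $L$ layers.

\step{Step 3: Counting.} Fix a class and a number of steps. The scheme evaluates $\nabla H$ at most $3N$ times, so there are at most $W^{CN}$ sequences of listed patterns. Since the activation is $C^1$, a pattern determines $\nabla H$ as a polynomial of bounded degree in $(z,\theta)$.

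For each sequence and each starting point $a/n$, all neuron inputs and the final displacement are polynomials in $\theta$ of degree at most $C^N$. The signs of these $MW^{CN}$ polynomials determine, one layer and one update at a time, which sequence actually occurs at each point. They therefore determine the signs of the displacements. By (G1),
\[
2^M\le N\,W^{CW}\bigl(MW^{CN}\bigr)^{W+1}.
\]
Hence $M\le CW(N\log W+\log M)$, which implies $M\le CWN\log W$. Choosing the least $n$ that violates this inequality proves the theorem.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that the accuracy of an SGN is governed by the product of its two resources. For any fixed $\vartheta>0$ and $N\ge W^\vartheta$, Theorems~\ref{thm:main} and~\ref{thm:lower} give the worst-case rate $(WN)^{-s/(2d)}$, with an arbitrarily small loss in the exponent once $W$ and the depth exceed suitable constants. In particular, a Hamiltonian of fixed size is universal.

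These are statements about expressivity, and they have two limitations.
\begin{enumerate}
\item \textbf{Precision:} The weights are large and must be specified very accurately. High precision is unavoidable for small $W$. The family $\Phi_\xi$ shows that some targets require at least a constant times $\epsilon^{-2d/s}$ bits of description.
\item \textbf{Step Size:} Our Hamiltonians have Lipschitz gradients, but we do not bound the Lipschitz constant. We do not claim the step-size stability condition of \cite[Section~8]{AA}, nor that $\Phi_T$ is close to the exact flow of $H$. The construction uses the discreteness of the scheme in an essential way.
\end{enumerate}
It remains to determine whether the factor $\epsilon^{-\eta}$ can be removed, and what the trade-off becomes when the stability condition is imposed.

\begin{thebibliography}{99}
\bibitem{AA} A.~Aich and A.~B.~Aich. Symplectic Generative Networks (SGNs): A Hamiltonian framework for invertible deep generative modeling. arXiv:2505.22527, 2025.
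\bibitem{Avila} A.~Avila. On the regularization of conservative maps. \emph{Acta Math.} 205, 2010.
\bibitem{BMM} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 1998.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{Bennett} C.~H.~Bennett. Logical reversibility of computation. \emph{IBM J. Res. Dev.} 17, 1973.
\bibitem{BT} P.~Berger and D.~Turaev. Generators of groups of Hamiltonian maps. \emph{Israel J. Math.} 267, 2025.
\bibitem{BTM} J.~W.~Burby, Q.~Tang and R.~Maulik. Fast neural Poincar\'e maps for toroidal magnetic fields. arXiv:2007.04496, 2020.
\bibitem{Cai} Y.~Cai. Vocabulary for universal approximation: A linguistic perspective of mapping compositions. arXiv:2305.12205, 2023.
\bibitem{DN} C.~M.~Dawson and M.~A.~Nielsen. The Solovay--Kitaev algorithm. arXiv:quant-ph/0505030, 2005.
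\bibitem{Feng} L.~Feng, Y.~Tang, Y.~Xie, R.~Zhang and A.~Zhu. Learning symplectic model reduction based on an approximation theorem of symplectic embeddings. arXiv:2606.04623, 2026.
\bibitem{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{Gromov} M.~Gromov. Pseudo holomorphic curves in symplectic manifolds. \emph{Invent. Math.} 82, 1985.
\bibitem{Hormander} L.~H\"ormander. The boundary problems of physical geodesy. \emph{Arch. Rational Mech. Anal.} 62, 1976.
\bibitem{JTZ} P.~Jin, Y.~Tang and A.~Zhu. Unit triangular factorization of the matrix symplectic group. \emph{SIAM J. Matrix Anal. Appl.} 41, 2020.
\bibitem{Jin} P.~Jin, Z.~Zhang, A.~Zhu, Y.~Tang and G.~E.~Karniadakis. SympNets: Intrinsic structure-preserving symplectic networks for identifying Hamiltonian systems. \emph{Neural Networks} 132, 2020.
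\bibitem{Moore} C.~Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. \emph{Nonlinearity} 4, 1991.
\bibitem{Schumaker} L.~L.~Schumaker. \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press, 2007.
\bibitem{Tapley} B.~K.~Tapley. Symplectic neural networks based on dynamical systems. arXiv:2408.09821, 2024.
\bibitem{Turaev} D.~Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. \emph{Nonlinearity} 16, 2003.
\bibitem{Yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\bibitem{Zehnder} E.~Zehnder. Note on smoothing symplectic and volume preserving diffeomorphisms. In \emph{Geometry and Topology}, Lecture Notes in Math. 597, Springer, 1977.
\bibitem{ZLZ} S.~Zhang, J.~Lu and H.~Zhao. On enhancing expressive power via compositions of single fixed-size ReLU network. \emph{ICML}, 2023.
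\bibitem{ZJT} A.~Zhu, P.~Jin and Y.~Tang. Approximation capabilities of measure-preserving neural networks. arXiv:2106.10911, 2021.
\end{thebibliography}

\paragraph{Correction to Proposition~\ref{prop:table}.} The cost $(CW,(1+M/W)^+)$ displayed in that proposition is proved only for exponents $c_a\in\{0,1\}$, with $M=S^{2d}$ (Steps 1--3). For general exponents it should be replaced by the bound \eqref{eq:power}, which Step~4 proves and Corollary~\ref{cor:table} restates. The last paragraph of Step~4 should be disregarded. Sections~\ref{sec:multiscale} and~\ref{sec:universal} use only Corollary~\ref{cor:table}.

\end{document}
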